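\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\mathcal D_+}
\newcommand{\V}{\mathcal V}
\newcommand{\Sa}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\sat}{sat}

\title{Exact Conditions for Admissible Tracking by a Chain Fountain:\\
Viable States and Feasible References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A force applied where the chain leaves its pile can make a chain fountain follow a prescribed height, provided that both legs keep moving forward and the chain stays in tension. For Biggins's three-state model, Tomov gave sufficient conditions for such tracking in a bounded region around the reference. We give necessary and sufficient conditions on the whole physical domain when the pickup coefficient is known, no force limit is prescribed, and the required crown speed is at most $\sqrt{gH}$, where $H$ is the drop. The height can be made equal to a reference, bounded above and away from zero, after a finite time exactly when two independent tests pass. The initial state is tested by one zero-tension trajectory, and the reference by a scalar Riccati equation. For periodic and, more generally, recurrent references, the same tests decide asymptotic tracking. With force limits and bounded pickup uncertainty, we obtain inequalities that are necessary for tracking a periodic reference and, when they hold with a margin, sufficient for local exponential tracking by feedback.
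\end{abstract}

\section{Introduction}
A chain running out of a raised pot can stand in an arch above the rim, and a traction device at the pickup can change the height of that arch. The device has one-sided authority. It may brake the chain sharply, but it cannot push the rising leg upward, because a chain carries no compression. Some motions are therefore out of reach for any actuator, however strong. This paper determines which ones.

There are two obstructions. The fountain may start so high and so slowly that its rising leg must stop. The requested motion may also need more falling speed than gravity can maintain. One might expect a third: a rapid motion could be sustainable once established, yet unreachable from a given sustainable state. We prove that this never happens when the force is unrestricted and the required crown speed is at most $\sqrt{gH}$, and we describe the first two obstructions exactly.

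\subsection*{Background in mechanics and control}
Biggins and Warner explained the steady fountain by a reaction from the pile~\cite{bw}, and Biggins derived the transient equations used here~\cite{biggins}. Zubelevich reported local exponential stability in a related model~\cite{zub}. Mayet and Pfeiffer studied how boundary forces can generate a chosen stationary fountain~\cite{mp}.

The closest work is that of Tomov~\cite{tomov}, who added a pickup force to Biggins's equations and posed the admissible tracking problem. His principal result~\cite[Theorem~6.1, Propositions~6.3 and~7.2]{tomov} encloses a backstepping loop in an error ellipse and a fixed interval of falling speeds. Explicit inequalities then guarantee exponential tracking, forward transport, a crown-speed margin, nonnegative tension and bounded force. The inequalities are only sufficient, and a larger viability region is proposed there as further work. Under pickup uncertainty, \cite[Theorem~7.1]{tomov} gives an ultimate error bound, whose reduction requires a growing force allowance. The controlled model, its constraints, its steady states and the scalar internal equation below all come from that paper.

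We also use several established ideas. Viability kernels are treated by Aubin~\cite{aubin}, and the description of their boundaries by extremal trajectories by De Don\'a and L\'evine~\cite{dl}. Our comparison of trajectories is the Kamke--M\"uller argument for cooperative systems~\cite{smith}. Testing a reference through its internal dynamics is the viewpoint of stable inversion~\cite{dcp}, and slow travel along steady states is quasi-static deformation~\cite{ct}. The instances needed here are proved in the text.

\subsection*{Results and their scope}
The principal result is Theorem~\ref{thm:main}. It assumes a known pickup coefficient, no prescribed force limit, and a crown-speed margin of at most $\sqrt{gH}$. It shows that exact tracking after a finite time is possible if and only if the initial state passes one test and the reference passes another. For recurrent references these conditions are also necessary for asymptotic tracking. Borderline cases are included, so there is no gap between necessity and sufficiency.

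The proof rests on two observations. First, in the region where the rising leg is at risk, the zero-tension dynamics become cooperative after a change of coordinates. Zero tension is therefore the best possible response, and one trajectory decides viability (Theorem~\ref{thm:viable}). Second, no bounded motion can persistently arrive at its greatest height with more falling speed than the steady fountain of that height, whereas a short descent from slightly above produces a surplus. Every feasible reference can thus be joined near its top.

The enlargement is substantial. With $h$ the height, $s$ the crown speed and $\beta$ the floor coefficient, the tracking and force inequalities of~\cite{tomov} together require $s^2\ge2gh$ and $h\le H/(1-2\beta)$. The exact region contains every state with $s^2\ge gh$ that meets the crown margin, and every constant height can be reached.

Section~\ref{sec:limits} restores force limits and pickup uncertainty. Theorem~\ref{thm:limits} gives a condition on periodic references that is necessary in its weak form and locally sufficient in its strict form. The error then tends to zero exponentially despite a persistent disturbance. For a constant reference and a known coefficient, Proposition~\ref{prop:storage} shows that one constant force makes every motion that stays in the physical domain converge.

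\section{Model, constraints, and height profiles}\label{sec:model}
Let $H$ be the drop from the pickup to the floor, $h$ the apex height above the pickup, and $v,w$ the speeds of the rising and falling legs. Put
\[
 y=H+h,\qquad q=\frac{v-w}2,\qquad s=\frac{v+w}2 .
\]
The controlled equations of~\cite[Section~2]{tomov} for $x=(h,v,w)$ are
\begin{equation}\label{eq:model}
 \dot h=q,\qquad h\dot v=s^2-gh-\tau,\qquad y\dot w=gy-s^2+\beta w^2,
 \qquad \tau=(1-\alpha)v^2+u .
\end{equation}
Here $u$ is the downward actuator force and $\tau$ the pickup tension, both divided by the linear density. The physical domain is $\D=\{h,v,w>0\}$. The chain supply is unlimited, and units of length and time are fixed throughout.

A \emph{motion} is a locally Lipschitz solution of~\eqref{eq:model} with measurable, locally bounded $u$. Given a crown margin $s_*\ge0$, a motion is \emph{admissible} if
\[
 x(t)\in\D,\qquad s(t)\ge s_*,\qquad \tau(t)\ge0 .
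\]
Relations involving forces or accelerations are understood almost everywhere. Motions are defined on $[0,\infty)$ unless another interval is indicated.

\begin{assumption}\label{ass}
We have $g,H>0$ and $0\le\alpha,\beta<1/2$. In Sections~\ref{sec:internal}--\ref{sec:main}, $\alpha$ is a known constant, no limit is prescribed for $u$, and $0\le s_*\le\sqrt{gH}$.
\end{assumption}

Under this assumption, choosing $u$ is the same as choosing $\tau$. It is often more convenient to choose the height. A \emph{profile} is a positive function $h$ with locally Lipschitz derivative. Eliminating $v=w+2\dot h$ from~\eqref{eq:model} gives, with $s=w+\dot h$,
\begin{align}
 \dot w&=g-\frac{(w+\dot h)^2-\beta w^2}{y},\label{eq:ric}\\
 \tau&=\T(h,\dot h,\ddot h,w):=s^2+\frac hy\,(s^2-\beta w^2)-2h(g+\ddot h).\label{eq:T}
\end{align}
Conversely, a profile and a solution of~\eqref{eq:ric} define a motion through~\eqref{eq:T}. At a constant height $h$, the steady speed and tension are
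\begin{equation}\label{eq:steady}
 c(h)=\sqrt{\frac{gy}{1-\beta}}>\sqrt{gH},\qquad
 \T(h,0,0,c(h))=\frac{g(H+\beta h)}{1-\beta}>0 .
\end{equation}
At such a height~\eqref{eq:ric} reads $y\dot w=(1-\beta)(c(h)^2-w^2)$, so every positive solution tends monotonically to $c(h)$.

\section{Internal dynamics and feasible references}\label{sec:internal}
A \emph{reference} is a profile $r$ on $[0,\infty)$ with $0<\inf r\le\sup r<\infty$. It is \emph{recurrent} if $r(\cdot+t_n)\to r$ locally uniformly for some $t_n\to\infty$. Constant, periodic and almost periodic references are recurrent. The test for a reference uses the non-strict form of the constraints:
\begin{equation}\label{eq:C}
 w\ge0,\qquad w+2\dot h\ge0,\qquad w+\dot h\ge s_*,\qquad \T(h,\dot h,\ddot h,w)\ge0 .
\end{equation}

\begin{definition}
A reference $r$ is \emph{feasible} if the scalar equation~\eqref{eq:ric}, with $h=r$, has a solution satisfying~\eqref{eq:C} on some half-line $[t_0,\infty)$.
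\end{definition}

The weight $y^2$ removes the term of~\eqref{eq:ric} that is linear in $\dot h$. Set $Z=y^2w$ and $\zeta(h)=y^2c(h)$, so that $\zeta$ has positive derivative. Then
\begin{equation}\label{eq:Z}
 \dot Z=gy^2-y\dot h^2-\frac{1-\beta}{y^3}Z^2
       =\frac{1-\beta}{y^3}\bigl(\zeta(h)^2-Z^2\bigr)-y\dot h^2 .
\end{equation}
Apex motion in either direction therefore acts as a loss for $Z$.

\begin{lemma}[Surplus falling speed]\label{lem:compare}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $h$ be a profile on an interval $I$ with first point $t_0$. Let $\underline w$ be locally Lipschitz, satisfy~\eqref{eq:C}, and satisfy~\eqref{eq:ric} with $\le$ in place of equality. Every solution with $w(t_0)>\underline w(t_0)$ exists on $I$, stays strictly above $\underline w$, and defines an admissible motion. The first three left sides in~\eqref{eq:C} increase by $w-\underline w$, and the last by at least $(w-\underline w)^2$.
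\item If $h$ is a reference and $w\ge0$ solves~\eqref{eq:ric} on $[t_0,\infty)$, then $w$ is bounded and $\limsup_{t\to\infty}Z\le\zeta(\limsup_{t\to\infty}h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\underline Z=y^2\underline w$, equation~\eqref{eq:Z} gives
\begin{equation}\label{eq:diff}
 \frac{\dd}{\dd t}(Z-\underline Z)\ge-\frac{1-\beta}{y^3}(Z+\underline Z)(Z-\underline Z),
\end{equation}
with equality if $\underline w$ is a solution. Hence $Z>\underline Z\ge0$. Since $\dot Z\le gy^2$, there is no blow-up on $I$. For all speeds $w\ge\underline w$ we have $s\ge w/2\ge\beta w$, and so
\begin{equation}\label{eq:Tw}
 \partial_w\T=2s+\frac{2h}y(s-\beta w)\ge2s\ge2(w-\underline w).
\end{equation}
Integration in $w$ proves (a). For (b), fix $Z_1>\zeta(\limsup h)$. Because $y$ is bounded, \eqref{eq:Z} bounds $\dot Z$ by a negative constant at all late times at which $Z\ge Z_1$. Thus $Z\le Z_1$ eventually.
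\end{proof}

\begin{lemma}[Slow profiles]\label{lem:slow}
For every compact interval $J\subset(0,\infty)$ there are $\theta\in(0,1)$ and $\varepsilon>0$ with the following property. If a profile takes values in $J$ and $|\dot h|,|\ddot h|\le\varepsilon$, then $\underline w=\theta c(h)$ satisfies the hypotheses of Lemma~\ref{lem:compare}(a).
\end{lemma}
\begin{proof}
By~\eqref{eq:steady}, we can choose $\theta$ so near $1$ that $\theta c(h)>s_*$ and $\T(h,0,0,\theta c(h))>0$ on $J$. Then~\eqref{eq:C} holds for small $\varepsilon$. The derivative of $\underline w$ is $O(\varepsilon)$, while the right side of~\eqref{eq:ric} at $\underline w$ is $g(1-\theta^2)+O(\varepsilon)$.
\end{proof}

The next lemma gives necessity for asymptotic tracking. Only the height error is assumed to converge, and the force may be unbounded as $t\to\infty$.

\begin{lemma}[Limits of tracking motions]\label{lem:limit}
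Let $r$ be recurrent, and suppose that an admissible motion satisfies $h-r\to0$. Then~\eqref{eq:ric}, with $h=r$, has a solution $\bar w$ satisfying~\eqref{eq:C} on $(0,\infty)$. The associated motion inherits every inequality $\tau\ge\chi(v)$ or $\tau\le\chi(v)$, with $\chi$ continuous, obeyed by the original one. If $r$ has period $p$, then $\bar w$ can be taken $p$-periodic, and it is the only nonnegative $p$-periodic solution.
\end{lemma}
\begin{proof}
The height $h$ is itself a reference, so $w$ and $Z$ are bounded by Lemma~\ref{lem:compare}(b). Integrating~\eqref{eq:Z} bounds $\int_{t-1}^t q^2$ uniformly in $t\ge1$. The integrals of $s^2$ and $v$ over these intervals are then bounded too. Nonnegative tension gives $\dot v\le s^2/h$, whence $v(t)\le v(t')+C$ for $t'\in[t-1,t]$. Averaging over $t'$ shows that $v$ is bounded. Consequently $\dot w$ is bounded and $\ddot h\le K$ for a constant $K$.

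Write $h_n,w_n,\tau_n$ for the shifts by $t_n$. The concave functions $h_n-Kt^2/2$ converge to the differentiable function $r-Kt^2/2$. The derivative of a concave function lies between its forward and backward difference quotients, so $\dot h_n\to\dot r$ pointwise on $(0,\infty)$. These derivatives are uniformly bounded. Along a subsequence, $w_n\to\bar w$ locally uniformly, and dominated convergence shows that $\bar w$ solves~\eqref{eq:ric} with $h=r$. By~\eqref{eq:T}, $\tau_n/h_n$ is $-2\ddot h_n$ plus a continuous function of $(h_n,\dot h_n,w_n)$. It therefore converges in distributions to $\T(r,\dot r,\ddot r,\bar w)/r$. All the stated inequalities pass to the limit.

If $r$ has period $p$, then $\bar w$ and $\bar w(\cdot+p)$ solve the same scalar equation and are ordered. The shifts $\bar w(\cdot+np)$ form a bounded monotone sequence. Their limit is a periodic solution obeying the same inequalities. For two distinct nonnegative solutions, the equality case of~\eqref{eq:diff} makes the distance between their $Z$ values strictly decreasing. They cannot both be $p$-periodic.
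\end{proof}

Lemmas~\ref{lem:compare} and~\ref{lem:limit} involve neither $\alpha$ nor the upper bound on $s_*$. They remain available in Section~\ref{sec:limits}.

\section{The largest physical operating region}\label{sec:viable}
\subsection{Dimensionless coordinates and an explicit safe set}
On $\D$ define
\[
 \xi=\frac qs\in(-1,1),\qquad \rho=\frac{gh}{s^2},\qquad m=\frac{\tau}{2s^2},\qquad
 E=\frac{H+\beta(1-\xi)^2h}{2y}.
\]
Then $v=s(1+\xi)$, $w=s(1-\xi)$ and $H/(2y)\le E<1$. A prime denotes differentiation in the time $\sigma$ given by $\dd\sigma=(s/h)\dd t$. Equations~\eqref{eq:model} give $h\dot s=s^2(E-m)$ and $h\dot v=s^2(1-\rho-2m)$. Therefore
\begin{equation}\label{eq:scaled}
 (\ln h)'=\xi,\qquad(\ln s)'=E-m,\qquad \xi'=1-\rho-E(1+\xi)-m(1-\xi).
\end{equation}
Introduce
\begin{equation}\label{eq:F}
 \Phi=\rho-1-\ln\rho-\tfrac12(1-\xi^2),\qquad
 F=s^2\Phi=s^2(\rho-1-\ln\rho)-\tfrac12vw .
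\end{equation}
This choice comes from the limiting case $H=\beta=\tau=0$. There $s$ is constant and $F$ is the energy of the oscillator $\ddot h=s^2/h-g$, normalized to vanish on the orbit that grazes $v=0$. For the actual system, \eqref{eq:scaled} gives
\[
 \Phi'=-E\,[2(\rho-1)+\xi(1+\xi)]+m\,[2(\rho-1)-\xi(1-\xi)].
\]
Adding $2(E-m)\Phi$ yields
\begin{equation}\label{eq:Fprime}
 F'=s^2\bigl[-E(1+\xi+2\ln\rho)+m(1-\xi+2\ln\rho)\bigr].
\end{equation}
Divide the physical domain into
\[
 \Sa=\{x\in\D:\rho\le1\ \text{or}\ F<0\},\qquad \B=\{x\in\D:\rho>1,\ F\ge0\}.
\]
Since $F<0$ where $\rho=1$, the set $\Sa$ is open, and $F=0$ on its boundary in $\D$.

\begin{definition}
Let $\V$ consist of the states in $\D$ whose solution with $\tau\equiv0$ meets $\Sa$ before leaving $\D$. In particular $\Sa\subset\V$. Put $\V_*=\V\cap\{s\ge s_*\}$.
\end{definition}

The set $\V$ is open by continuous dependence. It is not the whole domain. If $w^2<4gh$, then at $v=0$ we have $\rho>1$, $F>0$ and, under zero tension, $\dot v<0$. States with this $h,w$ and small $v>0$ therefore leave $\D$ without meeting $\Sa$.

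\subsection{Why braking cannot rescue the rising leg}
The function $\rho-1-\ln\rho$ increases from $0$ to $\infty$ on $\rho>1$. Hence $(\xi,F,\ln s)$ are smooth coordinates identifying $\B$ with $(-1,1)\times[0,\infty)\times\mathbb R$. On $\B$ define the positive functions
\[
 D=\rho-1+E(1+\xi),\qquad L=1+\xi+2\ln\rho,\qquad b=\frac ED,\qquad a=s^2Lb .
\]
For $m\ge0$ we have $\xi'=-D-m(1-\xi)<0$, so $z=-\xi$ can serve as the independent variable. Equations~\eqref{eq:scaled} and~\eqref{eq:Fprime} imply
\begin{equation}\label{eq:coop}
 \frac{\dd F}{\dd z}\ge-a,\qquad \frac{\dd\ln s}{\dd z}\le b,
\end{equation}
with equality in both when $m=0$. To compare whole trajectories, we need the following signs.

\begin{lemma}[Cooperative structure]\label{lem:coop}
In the coordinates $(\xi,F,\ln s)$ on $\B$, the function $b$ is nonincreasing in $F$ and the function $a$ is nondecreasing in $\ln s$.
\end{lemma}
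\begin{proof}
Regard $E$ as a function of $(h,\xi)$ and put
\[
 j=-h\,\partial_hE=\frac{hH}{2y^2}\bigl(1-\beta(1-\xi)^2\bigr).
\]
Since $0\le\beta(1-\xi)^2<2$, we have $|j|\le H/(2y)\le E$. Also, $j>0$ implies $E<1/2$.

At fixed $\xi$ and $s$, increasing $F$ increases $h$, and
\[
 h\,\partial_h\ln\frac{\rho-1}{E}=\frac{\rho}{\rho-1}+\frac jE>0 .
\]
As $1/b=1+\xi+(\rho-1)/E$, the first assertion follows.

For the second, let $\partial$ denote differentiation in $\ln s$ at fixed $\xi$ and $F$, and put $\phi=\Phi/(\rho-1)$. The inequality $\rho-1\le\rho\ln\rho$ and the bounds $0\le\Phi\le\rho-1-\ln\rho$ give
\[
 0\le\phi\le\min\{1,\ln\rho\}.
\]
From $\partial\Phi=-2\Phi$ we obtain $\partial\ln\rho=-2\phi$. Thus $\partial\ln h=2(1-\phi)$ and $\partial E=-2j(1-\phi)$. Differentiating $a=s^2Lb$ now gives
\[
 \tfrac12\,\partial\ln a=1-\frac{2\phi}{L}+\frac{\phi\rho}{D}
   -\frac jE\,\frac{\rho-1}{D}\,(1-\phi).
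\]
If $j\le0$, the right side is at least $1-2\phi/L\ge0$. If $j>0$, then $E<1/2$ and
\[
 D\le\rho-1+\tfrac12(1+\xi)\le\rho\ln\rho+\tfrac12\rho(1+\xi)=\tfrac12\rho L .
\]
Hence $\phi\rho/D\ge2\phi/L$. The last term subtracts a product of three numbers in $[0,1]$, so the right side is again nonnegative.
\end{proof}

\begin{theorem}[Exact viable region]\label{thm:viable}
Under Assumption~\ref{ass}, an admissible motion from $x_0\in\D$ exists for all $t\ge0$ if and only if $x_0\in\V_*$. In that case it can be chosen with bounded, piecewise continuous force and with constant height after a finite time.
\end{theorem}
\begin{proof}
\emph{Necessity.} Take an admissible motion. Clearly $s(0)\ge s_*$, and we may assume $x_0\in\B$. Suppose first that the motion never leaves $\B$. There
\[
 \dot v\le-g(1-1/\rho)<0,\qquad \dot w\ge g(1-1/\rho)>0,
\]
so $q$ decreases. If $q$ became negative, $h$ would reach zero. Hence $0\le\xi\le\xi(0)<1$ for all time. Now $F\ge0$ keeps $\rho$ above a constant greater than $1$, and $v$ reaches zero. This contradiction shows that the motion meets $\Sa$.

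Thus the motion lies in $\B$ on some interval $[z_0,z_1]$, with $z_1<1$ and $F(z_1)=0$. Let $(F_0,s_0)$ be the zero-tension solution from $x_0$, as a function of $z$. The function $F_0$ decreases, and $0<b\le1/(1-z_1)$ for $z\le z_1$. This solution therefore stays in a compact subset of $\B$ until $F_0=0$ or $z=z_1$.

Assume that $F_0>0$ on all of $[z_0,z_1]$, and set $\Delta_1=F_0-F$ and $\Delta_2=\ln s-\ln s_0$. Apply the mean value formula on the convex half-plane of the variables $(F,\ln s)$. By~\eqref{eq:coop} and Lemma~\ref{lem:coop},
\[
 \frac{\dd\Delta_1}{\dd z}\le M_{11}\Delta_1+M_{12}\Delta_2,\qquad
 \frac{\dd\Delta_2}{\dd z}\le M_{21}\Delta_1+M_{22}\Delta_2,
\]
with bounded coefficients and $M_{12},M_{21}\ge0$. Gronwall's inequality for the sum of the positive parts, which is initially zero, gives $\Delta_1\le0$. Then $F_0(z_1)\le0$, a contradiction. So $F_0$ reaches zero inside $\D$. It next becomes negative, since $a>0$. Hence $x_0\in\V_*$.

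\emph{Sufficiency.} Zero tension increases $s$ and brings $x_0$ into $\Sa$. From there we use the following four stages, omitting any whose starting condition fails.

\emph{Stage 1: $q>0$ and $s^2>gy$.} Apply $m=2/(1-\xi)$ until $q=0$ or $s^2=gy$. By~\eqref{eq:scaled}, $\xi'\le-1$, so the stage lasts at most one unit of $\sigma$. The derivatives of $\ln h$ and $\ln s$ are bounded during it. Throughout, $\rho<1$ and $s^2\ge gy>s_*^2$. The motion is admissible and stays in $\Sa$.

\emph{Stage 2: $q>0$ and $s^2\le gy$.} Apply $m=E$, which keeps $s$ constant. Then $\dot q=-\dot w\le-(g-s^2/y)\le0$. While $q>0$, the length $y$ increases, so after any positive time $\dot q$ stays below a negative constant. Thus $q$ reaches zero in finite time, with $w$ nondecreasing and $v\ge s$. By~\eqref{eq:Fprime}, $F'=-2s^2E\xi\le0$. Since $F<0$ at any crossing of $\rho=1$, the state stays in $\Sa$.

\emph{Stage 3: $q<0$, or $q=0$ and $\T(h,0,0,w)<0$.} Apply zero tension. In the second case~\eqref{eq:T} shows that $q$ becomes negative at once. While $q<0$, both $h$ and $\rho$ decrease, and $w\ge s$ with $s$ increasing.

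The rising speed stays bounded away from zero. Indeed, as long as $\rho\ge1$, the function $F$ is negative and decreasing, $vw\ge-2F$, and $w\le2\sqrt{gh}$. Once $\rho\le1$, we have $\dot v\ge0$. Since $|(\ln h)'|$ and $|(\ln s)'|$ are at most $1$, the solution cannot cease to exist at finite $\sigma$ while $q<0$.

For $-1\le\xi\le0$ we have $(1-\xi)^2(1+\xi)\le2$, and so $E(1+\xi)\le1/2$. Hence $\xi'\ge1/2-\rho$. If $q$ stayed negative for all $\sigma$, then $E\ge H/(2y)$ would be bounded below by a positive constant. This would force $\rho\to0$, and $\xi$ would grow without bound. Therefore $q$ returns to zero at finite $\sigma$, and hence at finite $t$. At the first return $\ddot h\ge0$, so~\eqref{eq:T} gives $\T(h,0,0,w)\ge0$.

\emph{Stage 4: $q=0$ and $\T(h,0,0,w)\ge0$.} Hold the height constant. The common speed $v=w=s$ moves monotonically toward $c(h)$. By~\eqref{eq:steady} and the monotonicity~\eqref{eq:Tw}, all constraints persist.
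\end{proof}

\section{Tracking from every viable state}\label{sec:main}
By Lemma~\ref{lem:compare}, a feasible reference can be followed once its height and velocity have been matched with enough falling speed. Part (b) of that lemma bounds how much is needed. A descent of depth $\delta$ supplies it, because the gain in $Z$ is of order $\delta$ and the loss in~\eqref{eq:Z} is of order $\delta^2$.

\begin{lemma}[A short descent]\label{lem:descent}
For every $R>0$ there are $R_1>R$ and $\gamma>0$ with the following property. If $|w_0-c(R_1)|$, $|h_1-R|$ and $|q_1|$ are at most $\gamma$, then an admissible motion on $[0,1]$ leads from $(R_1,w_0,w_0)$ to a state with
\[
 h=h_1,\qquad q=q_1,\qquad Z>\zeta(R)+\gamma .
\]
\end{lemma}
\begin{proof}
Put $R_1=R+\delta$, and let $h$ be the cubic polynomial with $(h,\dot h)=(R_1,0)$ at $t=0$ and $(h,\dot h)=(h_1,q_1)$ at $t=1$. First take $(w_0,h_1,q_1)=(c(R_1),R,0)$. Then $h=R+\delta(1-3t^2+2t^3)\ge R$. The resulting state and tension differ by $O(\delta)$ from the steady ones at height $R$. By~\eqref{eq:steady}, all constraints are strict for small $\delta$.

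Let $Y=Z-\zeta(R)$. Since $\zeta(h)\ge\zeta(R)$, equation~\eqref{eq:Z} gives
\[
 \dot Y\ge-\frac{1-\beta}{y^3}\bigl(Z+\zeta(R)\bigr)Y-y\dot h^2 .
\]
Consequently $Y(1)\ge e^{-K}Y(0)-K\delta^2$, with $K$ independent of small $\delta$. As $Y(0)=\zeta(R+\delta)-\zeta(R)$ is at least a positive multiple of $\delta$, we can fix $\delta$ so that $Y(1)>0$. These strict inequalities persist under small changes of $(w_0,h_1,q_1)$, which gives $\gamma$.
\end{proof}

\begin{theorem}[Necessary and sufficient conditions for admissible tracking]\label{thm:main}
Let Assumption~\ref{ass} hold, let $r$ be a reference, and let $x_0\in\D$.
\begin{enumerate}[label=(\alph*)]
\item There is an admissible motion from $x_0$ with $h(t)=r(t)$ for all large $t$ if and only if
\[
 x_0\in\V_*\quad\text{and}\quad r\text{ is feasible}.
\]
If in addition $\ddot r$ is bounded, the force can be chosen bounded.
\item If $r$ is recurrent, the same two conditions are necessary and sufficient for an admissible motion from $x_0$ with $h-r\to0$. For an arbitrary reference, the set of initial states admitting such a motion is either empty or $\V_*$.
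\item If $r$ has period $p$, it is feasible if and only if~\eqref{eq:ric}, with $h=r$, has a $p$-periodic solution satisfying~\eqref{eq:C}. Such a solution is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in (a) follows from Theorem~\ref{thm:viable} and the definition of feasibility. For sufficiency, let $\bar w$ be a solution showing that $r$ is feasible. Put $\bar Z=(H+r)^2\bar w$ and $R=\limsup r$, and take $R_1,\gamma$ from Lemma~\ref{lem:descent}.

Theorem~\ref{thm:viable} brings the apex to rest at some height $h_c$. Choose $\theta,\varepsilon$ from Lemma~\ref{lem:slow} for an interval containing $h_c$ and $R_1$. Hold the height until $w>\theta c(h_c)$. Then move to $R_1$ along a smooth monotone profile with $|\dot h|,|\ddot h|\le\varepsilon$, and hold again. This motion is admissible by Lemmas~\ref{lem:slow} and~\ref{lem:compare}. For all $t$ beyond some $T$, it has $h=R_1$ and $|w-c(R_1)|\le\gamma$.

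There are times $t_n\to\infty$ with $r(t_n)\to R$ and $\dot r(t_n)\to0$. If $r$ converges, this follows from the mean value theorem. Otherwise one takes local maxima whose values tend to $R$. By Lemma~\ref{lem:compare}(b), we can fix $n$ so large that $\bar w$ is defined at $t_n$ and
\[
 t_n-1\ge T,\qquad |r(t_n)-R|\le\gamma,\qquad |\dot r(t_n)|\le\gamma,\qquad
 \bar Z(t_n)\le\zeta(R)+\gamma .
\]
Perform the descent of Lemma~\ref{lem:descent} on $[t_n-1,t_n]$, with $(h_1,q_1)=(r(t_n),\dot r(t_n))$. It ends with $w(t_n)>\bar w(t_n)$. By Lemma~\ref{lem:compare}(a), the continuation $h=r$ is admissible for all later time. If $\ddot r$ is bounded, so is $\dot r$, and $w$ is bounded by Lemma~\ref{lem:compare}(b). Equation~\eqref{eq:T} then bounds the force. This proves (a).

The first assertion of (b) follows from (a), Theorem~\ref{thm:viable} and Lemma~\ref{lem:limit}. For the second, suppose that one admissible motion satisfies $h-r\to0$. Its height $h$ is a feasible reference. By (a), that height can be joined from every point of $\V_*$, and Theorem~\ref{thm:viable} excludes all other points.

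In (c), a periodic solution satisfying~\eqref{eq:C} makes $r$ feasible by definition. Conversely, a feasible $r$ is tracked by some admissible motion, by (a), since $\V_*$ contains the steady states. Lemma~\ref{lem:limit} gives the periodic solution and its uniqueness.
\end{proof}

\subsection{How to apply the two tests}
The state test needs no integration if $s^2\ge gh$ or $F<0$. Otherwise one integrates~\eqref{eq:model} once with $\tau=0$ and checks whether $F$ becomes negative before $v$ vanishes.

For the reference, put $y=H+r$. The substitution $w=y\dot\psi/((1-\beta)\psi)$ turns~\eqref{eq:ric} into the linear equation
\[
 \frac{\dd}{\dd t}(y^3\dot\psi)=(1-\beta)\,y\,(gy-\dot r^2)\,\psi .
\]
When $r$ is periodic, nonnegative periodic solutions $w$ correspond to positive nondecreasing Floquet solutions $\psi$. The only candidate is thus found from one $2\times2$ monodromy matrix, after which~\eqref{eq:C} is checked over one period.

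Recurrence cannot be dropped from the first assertion of (b). A reference tending to a positive constant can be tracked asymptotically by holding that constant. It is nevertheless infeasible if $\dot r$ is bounded and $\ddot r$ has narrow positive spikes of unbounded height, because~\eqref{eq:T} is negative on the late spikes.

\subsection{Comparison with the sufficient region}
In~\cite[Section~6]{tomov}, the certified region has $h\in[h_-,h_+]$, $|q|\le Q$, $w\ge w_-$ and $s\ge s_-=w_--Q$. The transport condition, the lower speed-face condition and the tension condition there imply, respectively,
\[
 w_->2Q,\qquad(1-\beta)s_-^2\le g(H+h_-),\qquad s_-^2\ge2gh_+ .
\]
Whatever the gains and force limits, every state certified by these conditions therefore has
\[
 v<2w,\qquad \rho\le\tfrac12,\qquad h\le\frac H{1-2\beta}.
\]
None of these restrictions is necessary. The set $\V$ contains all states with $\rho\le1$, for any height and any ratio $v/w$. At $q=0$ it contains all states with $\rho\le2.35$, since $\rho-\ln\rho<3/2$ on $[1,2.35]$. By Lemma~\ref{lem:slow}, sufficiently slow references in any compact range of positive heights are feasible.

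For a concrete case, \cite[Appendix~B]{tomov} starts a filtered controller at $(h,v,w)=(0.1,10,0.001)$, with $H=2$, $g=9.81$ and $s_*=3.2$, and finds that the falling leg stops. This state has $\rho<0.04$ and $s_*<\min\{s,\sqrt{gH}\}$. By Theorem~\ref{thm:main}, it can be steered admissibly onto every feasible reference.

\section{Force limits and bounded pickup uncertainty}\label{sec:limits}
Now let $s_*\ge0$ be arbitrary, prescribe finite limits $u_-\le u_+$, and let $\alpha=\alpha_0+d(t)$ with $d$ measurable and $|d|\le\bar d$. As in~\cite{tomov}, the command must keep the tension nonnegative for every possible value of $d$. We call it \emph{available} if
\[
 u_-\le u\le u_+,\qquad u\ge-(1-\alpha_0-\bar d)v^2 .
\]
For a solution $\bar w$ of~\eqref{eq:ric} with $h=r$, write $\bar v=\bar w+2\dot r$, $\bar x=(r,\bar v,\bar w)$, $\bar\tau=\T(r,\dot r,\ddot r,\bar w)$ and $\bar u=\bar\tau-(1-\alpha_0)\bar v^2$. Its six \emph{margins} are
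\begin{equation}\label{eq:margins}
 \bar w,\quad \bar v,\quad \bar w+\dot r-s_*,\quad \bar\tau-2\bar d\bar v^2,\quad
 \bar u-\bar d\bar v^2-u_-,\quad u_+-\bar u-\bar d\bar v^2 .
\end{equation}

For the feedback we use a saturated correction in the manner of Corless and Leitmann~\cite{cl}, with a shrinking boundary layer. Continuous robust laws with exponential convergence are known from Qu and Dawson~\cite{qd}. Given $k,\varepsilon_0>0$, put
\[
 e=h-r,\quad \eta=\dot e+2ke,\quad A=\ddot r-2k\dot e-k\eta,\quad
 \varepsilon(t)=\varepsilon_0\exp(-kt),
\]
and let $\sat$ be the projection onto $[-1,1]$. The law is
\begin{equation}\label{eq:feedback}
 u=\T(h,q,A,w)-(1-\alpha_0)v^2+\bar d\,v^2\sat\bigl(\eta/\varepsilon(t)\bigr).
\end{equation}

\begin{theorem}[Force margins for tracking]\label{thm:limits}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $r$ have period $p$. Suppose that for each of $d\equiv\bar d$ and $d\equiv-\bar d$, some admissible motion with available commands satisfies $h-r\to0$. Then~\eqref{eq:ric}, with $h=r$, has a $p$-periodic solution whose margins are all nonnegative.
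\item Let $r$ be a reference with bounded $\ddot r$, and let $\bar w$ be a solution on $[0,\infty)$ whose margins are bounded below by a positive constant. Fix $k>0$ and then a sufficiently small $\varepsilon_0>0$. If $k|e(0)|$, $|\eta(0)|$ and $|w(0)-\bar w(0)|$ are at most $\varepsilon_0$, then for every disturbance~\eqref{eq:feedback} produces a unique global motion. It is admissible, its commands are available, $|h-r|\le\varepsilon(t)/k$, and $x-\bar x\to0$ exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
For $d\equiv-\bar d$, availability gives $\tau\ge2\bar dv^2$ and $\tau\ge(1-\alpha_0+\bar d)v^2+u_-$. For $d\equiv\bar d$, it gives $\tau\le(1-\alpha_0-\bar d)v^2+u_+$. Lemma~\ref{lem:limit} transfers these inequalities to nonnegative periodic solutions, and its uniqueness assertion shows that the two solutions coincide. This proves (a).

For (b), the closed-loop field is measurable in time, and locally bounded and locally Lipschitz in the state on $\D$. It has a unique maximal solution there. Substituting~\eqref{eq:feedback} in~\eqref{eq:model} and~\eqref{eq:T} gives
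\[
 \dot e=-2ke+\eta,\qquad
 \dot\eta=-k\eta+\frac{v^2}{2h}\bigl(d-\bar d\sat(\eta/\varepsilon)\bigr).
\]
Where $|\eta|\ge\varepsilon$, the last term cannot increase $|\eta|$, so the derivative of $|\eta|-\varepsilon$ is at most $-k(|\eta|-\varepsilon)$. Hence $|\eta|\le\varepsilon$. Integrating the first equation gives $|e|\le\varepsilon/k$. It follows that $|\dot e|\le3\varepsilon$ and $|A-\ddot r|\le7k\varepsilon$.

The functions $\dot r$ and $\bar Z=(H+r)^2\bar w$ are bounded. Subtracting the two instances of~\eqref{eq:Z} therefore gives
\[
 \frac{\dd}{\dd t}(Z-\bar Z)=-\frac{1-\beta}{y^3}(Z+\bar Z)(Z-\bar Z)+O(\varepsilon(t)).
\]
The decay coefficient has a positive lower bound, because $Z>0$, $\inf\bar Z>0$ and $y$ is bounded. Thus $|x-\bar x|\le C\varepsilon_0\exp(-\nu t)$, with $C,\nu>0$ independent of $d$ and of small $\varepsilon_0$. Equation~\eqref{eq:feedback} now yields
\[
 |u-\bar u|\le\bar d\,\bar v^2+O(\varepsilon_0).
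\]
For small $\varepsilon_0$, the margins keep $x$ in a compact subset of $\D$ with $s>s_*$, and they make $u$ available. In particular $\tau\ge0$, and the solution is global.
\end{proof}

The allowance $\bar d\,\bar v^2$ in this proof does not grow with the required accuracy, and part (a) shows that it cannot be reduced. The force is bounded, although the slope of the saturated term grows with time. The local feedback can also be placed around the motion constructed in Section~\ref{sec:main}.

\begin{corollary}[Feedback from a viable state]\label{cor:feedback}
Let $s_*\le\sqrt{gH}$, and let $x_0\in\V$ have $s>s_*$. Let $r$ have bounded $\ddot r$ and be feasible with a uniform positive slack in~\eqref{eq:C}. Then there are finite limits $u_\pm$, a bound $\bar d>0$, and a reference $r^\circ$ equal to $r$ for all large $t$, such that Theorem~\ref{thm:limits}(b) applies to $r^\circ$ with $\bar x(0)=x_0$.
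\end{corollary}
\begin{proof}
Reduce both speeds in $x_0$ by the same small amount. Since $\V$ is open, the new state lies in $\V_*$, and it has the same $h$ and $q$. Apply the construction of Theorem~\ref{thm:main} to it, using the solution with uniform slack, and call the resulting height $r^\circ$. Now follow $r^\circ$ from $x_0$ itself. By Lemma~\ref{lem:compare}(a), this motion has positive slack in~\eqref{eq:C} on every compact interval, and eventually at least the given uniform slack. Its speeds and tension are bounded. Choose $\bar d$ small and $[u_-,u_+]$ large.
\end{proof}

\subsection{A constant height needs only a constant force}
For a constant reference and a known coefficient, the force interval may even be a single point. We shift the mechanical energy of~\cite[Section~3]{tomov} to the desired steady state, a standard device in passivity-based control~\cite{jogc}.

\begin{proposition}[Shifted energy balance]\label{prop:storage}
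Let $\alpha,\beta\in[0,1/2)$ and $r>0$ be constants. Put $c=c(r)$, $u_r=\alpha c^2-gr$, $\tilde v=v-c$, $\tilde w=w-c$ and
\[
 W=\tfrac12h\tilde v^2+\tfrac12y\tilde w^2+g(h-r)^2 .
\]
Along every motion,
\begin{equation}\label{eq:W}
 \dot W=-(\tfrac12-\alpha)(v+c)\tilde v^2-(\tfrac12-\beta)(w+c)\tilde w^2-(u-u_r)\tilde v .
\end{equation}
With $u\equiv u_r$, every motion that remains in $\D$ for all $t\ge0$ converges to $(r,c,c)$. If $c>s_*$, this force gives an admissible motion from every state sufficiently near $(r,c,c)$.
\end{proposition}
\begin{proof}
By~\eqref{eq:model},
\[
 \dot W=\tfrac12q(\tilde v^2+\tilde w^2)+\tilde v(s^2-gh-\tau)
        +\tilde w(gy-s^2+\beta w^2)+2g(h-r)q .
\]
Substitute $2q=\tilde v-\tilde w$, $s=c+(\tilde v+\tilde w)/2$ and $gH=(1-\beta)c^2-gr$. The result is
\[
 \dot W=\tfrac12(v+c)\tilde v^2-(\tfrac12-\beta)(w+c)\tilde w^2-(\tau-c^2+gr)\tilde v .
\]
Since $\tau-c^2+gr=(1-\alpha)(v+c)\tilde v+u-u_r$, this is~\eqref{eq:W}.

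Let $u\equiv u_r$ and let the motion remain in $\D$. Then $W$ is nonincreasing, $h$ is bounded, and $\tilde v,\tilde w\in L^2(0,\infty)$. In particular the variation of $h$ on $[t,t+1]$ tends to zero. Choose $t_1$ in the first third and $t_2$ in the last third of this interval so that $\tilde v$ and $\tilde w$ tend to zero at both times as $t\to\infty$. Integrating
\[
 \frac{\dd}{\dd t}(yw)=g(h-r)-\tfrac14(v^2-c^2)-(\tfrac34-\beta)(w^2-c^2)
\]
over $[t_1,t_2]$ shows that $h\to r$. Hence $W(t_1)\to0$. By monotonicity $W\to0$, which proves convergence.

Finally, small sublevel sets of $W$ in $\{h>0\}$ are compact and shrink to $(r,c,c)$. If $c>s_*$, all constraints are strict at that point by~\eqref{eq:steady}. Sufficiently small sublevel sets therefore satisfy the constraints and are invariant by~\eqref{eq:W}.
\end{proof}

Under the parameter assumptions of~\cite{tomov}, the natural height has $u_r=0$. Every unforced motion that stays in $\D$ therefore settles to the natural fountain. This complements the local stability result~\cite[Theorem~4.1]{tomov}.

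\section{Scope and remaining questions}
Under Assumption~\ref{ass}, Theorem~\ref{thm:main} decides exact tracking for every reference and asymptotic tracking for every recurrent reference. No control law can enlarge its set of initial states or its class of references. The construction uses advance knowledge of the reference, and it does not minimize the joining time or the peak force.

We have not determined the exact set of initial states under prescribed force limits, under pickup uncertainty, or for a crown margin above $\sqrt{gH}$. In those settings $\V_*$ remains an outer bound, since the necessity proof uses only $\tau\ge0$ and $s\ge s_*$. The neighbourhood in Theorem~\ref{thm:limits}(b) is not estimated explicitly, so the algebraic inequalities of~\cite{tomov} remain a useful certificate for a given actuator. All conclusions concern the three-state model with an ideal force servo. Transverse motion and actuator dynamics would require a separate analysis.

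\end{document}
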